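# How Far Past the Sample Size Can the Number of Regressors Be Chosen Optimally?

Claude

*Autonomous unpublished manuscript*

Gaussian regressors with unknown covariance are entered in a fixed order, up to a limit $P_n$, and no finite set of them gives the true regression. When they outnumber the $n$ data points, the least squares solution of minimum norm is used. A rule for the number of variables that is asymptotically optimal for excess prediction error in every such model exists if and only if $P_n=o(n^2/\log n)$. If $P_n\log n/n^2\to c$, the best efficiency ratio that a rule can guarantee exceeds 1 by an amount of order $\sqrt c+c$.

KEY WORDS: Regression; Prediction error; $S_p$ criterion; Minimum-norm interpolation; Generalized cross-validation; Lower bounds.

## 1. INTRODUCTION

The setting is that of Breiman and Freedman (1983):

$$Y=f+\epsilon,\qquad f=\sum_{j=1}^\infty\beta_jX_j. \tag{1.1}$$

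The $X_j$ are centered, jointly Gaussian and linearly independent, and the series converges in $L_2$. The error $\epsilon$ is $N(0,\sigma^2)$ with $\sigma>0$, independently of the $X_j$. Write $\sigma_p^2=\operatorname{var}\{f\mid X_1,\dots,X_p\}$. It is assumed throughout that $\sigma_p>0$ for all $p$. The model stays fixed as the number $n$ of independent observations grows.

Let $X$ be the $n\times p$ matrix of observations on the first $p$ variables. The letters $Y$ and $\epsilon$ will also denote the $n$-vectors of responses and errors. For $p\le n$, the coefficients are estimated by ordinary least squares. For $p>n$, the estimate is the solution of minimum norm,

$$\hat\beta=X^T(XX^T)^{-1}Y.$$

Let $M_{np}$ be the mean squared error in predicting a new response, conditional on the data, and put $U_{np}=E\{M_{np}\}$.

Fix integers $P_n\ge n$. Let $p^*$ minimize $U_{np}$, and $\tilde p$ minimize $M_{np}$, over $1\le p\le P_n$. A *rule* is a measurable, possibly randomized, function $\hat p$ of the data with values in that range. Its efficiency ratio is

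$$\frac{M_{n\hat p}-\sigma^2}{U_{np^*}-\sigma^2}. \tag{1.2}$$

The rule is *asymptotically optimal* if (1.2) tends to 1 in probability.

Breiman and Freedman proved that the $S_p$ criterion is asymptotically optimal, whatever the covariance, when the comparison is confined to ordinary least squares. Their formula for $U_{np}$ becomes infinite as $p$ approaches $n$. It is now well known that the error can fall again for $p>n$, and these larger equations cannot be ignored.

*Example.* If $P_n/n$ is unbounded, there is a model with independent regressors in which every rule confined to $p\le n$ has a ratio (1.2) tending to infinity along a subsequence. This is verified at the end of Section 2.

The question here is how large $P_n$ can be before optimal choice becomes impossible. The answer depends on

$$c=\limsup_{n\to\infty}\frac{P_n\log n}{n^2}.$$

Consider first what can be achieved. For $p\le n/2$, let $R_{np}$ be the residual sum of squares divided by $n-p$, and keep the $S_p$ statistic

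$$\hat U_{np}=R_{np}\Big(1+\frac p{n-1-p}\Big).$$

For $p>n$ the residuals vanish. Put instead

$$Q=\frac{n(XX^T)^{-1}}{\operatorname{tr}(XX^T)^{-1}},\qquad R_{np}=\frac{\|QY\|^2}n,\qquad \hat U_{np}=R_{np}\Big(1+\frac{17\log n}n\Big).$$

Call such a $p$ *eligible* if the largest eigenvalue of $Q$ is at most 2.

*The Extended $S_p$ Criterion.* Choose $\hat p$ to minimize $\hat U_{np}$ over all $p\le n/2$ and all eligible $p$ with $n<p\le P_n$.

**Theorem 1.1.** Suppose $c<\infty$, and let $\hat p$ be given by the extended criterion. There is an absolute constant $C_0$ such that in every model (1.1), for every $r>1+C_0(\sqrt c+c)$, the probability that (1.2) exceeds $r$ tends to 0. If $c=0$, then in probability

$$\frac{M_{n\tilde p}-\sigma^2}{U_{np^*}-\sigma^2}\to1\qquad\text{and}\qquad\frac{M_{n\hat p}-\sigma^2}{U_{np^*}-\sigma^2}\to1.$$

The main result is that no rule can go further.

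**Theorem 1.2.** Suppose $0<c\le\infty$. Put $z=2c/3$, and take $\sigma=1$.

(a) Let $r<1+z+\sqrt{z+z^2}$. There are a covariance structure for the $X_j$, sample sizes $n_1<n_2<\cdots$, and a distribution on sequences $\beta$ meeting the conditions of (1.1), with the following property. For every rule and almost every $\beta$, the probability that (1.2) exceeds $r$ tends to 1 along $n_1,n_2,\dots$.

(b) If $r<z$, the same conclusion holds for arbitrary predictors, with the predictor's conditional mean squared error in place of $M_{n\hat p}$.

Both claims remain true with $M_{n\tilde p}$ in place of $U_{np^*}$.

The covariance is fixed before the rule is chosen, so knowing it and $\sigma$ does not help. Claim (b) says that for $c>3/2$, even ridge regression or model averaging cannot always keep up with the best number of variables. The two theorems locate the threshold exactly.

**Corollary 1.1.** Some rule is asymptotically optimal in every model (1.1) if and only if $P_n=o(n^2/\log n)$.

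The proofs need estimates of $M_{np}$ and $R_{np}$ for $p>n$ that hold for all covariances. Regard the variables as vectors in $L_2$, and define an operator $\Gamma$ by $\Gamma g=\sum_{j\le p}E\{gX_j\}X_j$. Its nonzero eigenvalues $\mu_1\ge\dots\ge\mu_p$ are those of the covariance matrix of $X_1,\dots,X_p$. Let

$$H=\Gamma(\Gamma+\lambda I)^{-1},$$

where $\lambda>0$ is determined by $\operatorname{tr}H=n$. Use units in which $\sigma=1$, and put

$$k=\operatorname{tr}H^2,\qquad D=\|(I-H)f\|^2+k/n.$$

By the Cauchy–Schwarz inequality,

$$D\ge k/n\ge n/p. \tag{1.3}$$

**Theorem 1.3.** There are absolute constants $C$ and $\eta_0$ as follows. Let $\sigma=1$ and $0<\eta\le\eta_0$. Let $n$ exceed a number depending only on $\eta$ and an upper bound for $\|f\|$. Suppose $n<p\le n^2$ and $k\le\eta^4n$. Then:

(a) $|U_{np}-1-D|\le C\eta D$.

(b) For $x\ge1$, outside an event of probability at most $2e^{-x}+n^{-3}$, the index $p$ is eligible, and both $M_{np}-1$ and $R_{np}-\|\epsilon\|^2/n$ are within $C(\eta D+\sqrt{Dx/n}+x/n)$ of $D$.

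**Theorem 1.4.** Let $\sigma=1$ and $0<\kappa<1/4$. There are $a>0$ and $n_0$, depending only on $\kappa$, as follows. Suppose $p>n\ge n_0$ and $k>\kappa n$. Outside an event of probability at most $n^{-3}$, we have $M_{np}-1\ge a$, and, if $p$ is eligible, $R_{np}-\|\epsilon\|^2/n\ge a$.

These estimates explain the threshold. By (1.3), an interpolating fit has excess error at least of order $n/P_n$. A search through polynomially many unrelated predictors costs order $(\log n)/n$. The two are comparable when $P_n$ is of order $n^2/\log n$.

It is less obvious that nested equations can behave like unrelated predictors. They do not for $p\le n/2$. Nor is there a logarithmic cost for the commuting ordered smoothers of Kneip (1994). In the construction for Theorem 1.2, however, each added variable tilts a principal component in a new direction. Nearly $n^{1/3}$ consecutive fits then have almost the same variance, and their biases lie close to the vertices of a regular simplex.

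Belkin, Hsu, and Xu (2020) continued the Breiman–Freedman formula past $p=n$ for independent standardized regressors. Xu and Hsu (2019) showed that the best number of principal components can exceed $n$. Chen et al. (2021) constructed models in which the error rises and falls in a prescribed pattern as variables are added. Those papers study the error curve, whereas the issue here is whether the data can locate its minimum. A floor of order $n/p$ for interpolation is due to Muthukumar et al. (2020).

On selection from data, Leeb (2008) extended the analysis of $S_p$ to large collections of equations with fewer than $n-1$ variables. For $p>n$, the statistic $R_{np}$ is the zero-penalty limit of generalized cross-validation (Craven and Wahba 1979). Cross-validation for high-dimensional ridge regression is studied by Hastie et al. (2022), Patil et al. (2021), Han and Xu (2023), and Misiakiewicz and Saeed (2024). There the penalty is chosen and the variables are held fixed. For (1.2), an error that merely tends to 0 is not enough, since the denominator also tends to 0. As in the original argument for $S_p$, the leading error in the criterion comes from $\|\epsilon\|^2/n$ and is common to all $p$.

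The approximation $D$ is not new. Up to a factor $1-k/n$, it is the usual deterministic equivalent for the excess error; see Hastie et al. (2022) and, for multiplicative error bounds, Cheng and Montanari (2024). The proof of Theorem 1.3 splits the spectrum in the manner of Bartlett et al. (2020) and Tsigler and Bartlett (2023). The testing step in Theorem 1.2 is of the kind used for aggregation and selection by Tsybakov (2003) and Juditsky, Rigollet, and Tsybakov (2008). What appears to be new is the threshold in Corollary 1.1, together with the construction that places such a testing problem inside a single nested sequence of fits.

Two questions are left open. For $c>0$, Theorems 1.1 and 1.2 agree in order but not in constants. Also, the lower bound uses correlated regressors of unequal variance, and the threshold for independent or standardized regressors is not determined here.

## 2. PROOFS

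Take $\sigma=1$. The first step is to pass to principal components. Fix $p>n$, and let $\zeta_1,\dots,\zeta_p$ be orthonormal eigenvectors of $\Gamma$ belonging to $\mu_1,\dots,\mu_p$. They are independent $N(0,1)$ variables. Let $Z$ be the $n\times p$ matrix of their observed values, with columns $z_j$. Put

$$h_j=\frac{\mu_j}{\mu_j+\lambda},\qquad g_j=\frac{\mu_j}{n\lambda}=\frac{h_j}{n(1-h_j)},\qquad \theta_j=E\{f\zeta_j\},\qquad b_j=(1-h_j)\theta_j.$$

With $G=\operatorname{diag}(g_j)$, define

$$K=ZGZ^T,\qquad L=GZ^TK^{-1}.$$

The matrix $X$ equals $Z\operatorname{diag}(\sqrt{\mu_j})$ times an orthogonal matrix. Hence $Q=nK^{-1}/\operatorname{tr}K^{-1}$, and the fitted function has coordinates $LY$ in the basis $\zeta_j$. Furthermore,

$$Y=\phi+\epsilon,\qquad\phi=Z\theta+\delta,$$

where $\delta$ is $N(0,\sigma_p^2I)$, and $Z,\delta,\epsilon$ are independent. Thus

$$M_{np}-1=\sigma_p^2+\|LY-\theta\|^2,\qquad D=\sigma_p^2+\|b\|^2+k/n. \tag{2.1}$$

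For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Until the proof of Theorem 1.2, the constants in $C$ and $O(\cdot)$ are absolute. An event is *negligible* if, for every $q$, its probability is at most a constant times $n^{-q}$. That constant may depend only on $q$ and the fixed small parameters, such as $\eta$ and $\kappa$.

The following form of Bernstein's inequality will be used often (see Boucheron, Lugosi, and Massart 2013, Ch. 2). If $\epsilon$ is standard Gaussian, $A$ is symmetric, $\psi=w^T\epsilon+\epsilon^TA\epsilon$, and $x\ge1$, then

$$P\big\{|\psi-E\psi|>C\big(\sqrt x\,(\|w\|+\|A\|_F)+x\|A\|\big)\big\}\le e^{-x}. \tag{2.2}$$

**Lemma 2.1.** Fix $\eta>0$. For weights $w_j\ge0$, put $B=\sum w_j(z_jz_j^T-I)$ and $\omega^2=\sum w_j^2$. Each of the following holds outside a negligible event.

(a) $\|B\|\le C(\sqrt n\,\omega+n\max w_j)$.

(b) $|\operatorname{tr}B|\le\eta n\omega$. In particular, $\sum w_j\|z_j\|^2$ is within a factor $1\pm\eta$ of $n\sum w_j$.

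(c) $\big|\|B\|_F-n\omega\big|\le\eta n\omega$.

(d) The matrix formed by a given set of $m\le n$ columns of $Z$ has all singular values within $\sqrt m+\eta\sqrt n$ of $\sqrt n$.

*Proof.* For (a), apply (2.2) with $x=4n$ to $v^TBv$, for $v$ in a $\frac14$-net of the unit sphere having at most $9^n$ points. For (b), use (2.2) with $x=\sqrt n$. Part (d) is in Davidson and Szarek (2001).

For (c), note that $E\|B\|_F^2=(n^2+n)\omega^2$. Separating the $j$th term of $B$ from the others gives $E\|Bz_j\|^2\le Cn^3\omega^2$. By the Gaussian Poincaré inequality,

$$\operatorname{var}\|B\|_F^2\le16\sum w_j^2E\|Bz_j\|^2\le Cn^3\omega^4.$$

The $L_q$ norm of a polynomial of degree four in Gaussian variables is at most $(q-1)^2$ times its $L_2$ norm, for $q\ge2$ (Janson 1997, Ch. 5). Now apply Markov's inequality. ∎

Given $\eta$, split the indices according as $h_j>\eta$ or $h_j\le\eta$. Mark the corresponding parts of $Z,G,\theta,b,k$, and the corresponding rows of $L$, by subscripts $+$ and $-$.

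**Lemma 2.2.** Let $\eta$ be small and $k\le\eta^4n$. Outside a negligible event determined by $Z$:

(a) $\|L\|\le2/\sqrt n$, $\ \|L_-\|=O(\eta/\sqrt n)$, and $n\|L_\pm\|_F^2=k_\pm+O(\eta k)$.

(b) $\theta-LZ\theta=b+O(\eta\|b\|)$.

(c) $\|Q\|\le2$, $\ \|QZ\theta\|^2=(1+O(\eta))\,n\|b\|^2$, and $\|Q-I\|_F^2=(1+O(\eta))\,k$.

Moreover, $E\|L\|^8=O(n^{24})$ for large $n$.

*Proof.* There are at most $k/\eta^2\le\eta^2n$ indices of type $+$, and their $h_j$ sum to at most $k/\eta\le\eta^3n$. For the others, $ng_j=(1+O(\eta))h_j\le2\eta$. Consequently

$$t=\sum\nolimits_-g_j=1+O(\eta),\qquad\sum\nolimits_-g_j^2\le4\eta^4/n.$$

Put $K_-=Z_-G_-Z_-^T$ and $W=K_-^{-1}$. Lemma 2.1(a), with weights $g_j$ and then $g_j^2$, and Lemma 2.1(d) give

$$W=I+O(\eta),\qquad G_-Z_-^T=O(\eta/\sqrt n),\qquad Z_+^TZ_+/n=I+O(\eta). \tag{2.3}$$

Since $Z_+$ and $Z_-$ are independent, chi-squared tail bounds give

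$$\|Z_-\theta_-\|^2=(1+O(\eta))\,n\|\theta_-\|^2,\qquad Z_+^TZ_-\theta_-=O(\eta n\|\theta_-\|). \tag{2.4}$$

Let $H_+$ be the diagonal matrix of the $h_j$ that exceed $\eta$, and let $F=Z_+^TWZ_+/n-I=O(\eta)$. As $G_+^{-1}=n(H_+^{-1}-I)$, the Woodbury identity yields

$$L_+=n^{-1}(H_+^{-1}+F)^{-1}Z_+^TW,\qquad K^{-1}=W(I-Z_+L_+),\qquad L_-=G_-Z_-^TK^{-1}. \tag{2.5}$$

Because $(H_+^{-1}+F)^{-1}=H_+(I+FH_+)^{-1}$,

$$L_+=n^{-1/2}H_+\big(n^{-1/2}Z_+^T+O(\eta)\big). \tag{2.6}$$

*Claim (a).* The operator bounds follow from (2.3), (2.6), and $\|K^{-1}\|\le\|W\|$. Each row of the last factor in (2.6) has length $1+O(\eta)$, which gives $\|L_+\|_F$. By Lemma 2.1(b), $\|G_-Z_-^TW\|_F^2=(1+O(\eta))k_-/n$. The remaining term of $L_-$, namely $-G_-Z_-^TWZ_+L_+$, has Frobenius norm $O(\eta)\|L_+\|_F$.

*Claim (b).* Clearly $\theta_-=b_-+O(\eta\|b\|)$. By (2.4)–(2.6),

$$v=\theta_+-L_+Z\theta=(I+H_+F)^{-1}b_+-L_+Z_-\theta_-=b_++O(\eta\|b\|).$$

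Next, $K^{-1}Z\theta=W(Z_+v+Z_-\theta_-)$. So (2.3) and (2.4) imply

$$\|K^{-1}Z\theta\|^2=(1+O(\eta))\,n\|b\|^2. \tag{2.7}$$

Therefore $L_-Z\theta=O(\eta\|b\|)$, and (b) follows.

*Claim (c).* The matrix $WZ_+L_+$ has bounded norm and rank at most $\eta^2n$. Hence $\operatorname{tr}K^{-1}=(1+O(\eta))n$, and $Q$ is $K^{-1}$ times a scalar $1+O(\eta)$. With (2.7), this proves the first two assertions.

For the third, write $\approx$ when two matrices differ by a multiple of $I$ plus a matrix of Frobenius norm $O(\eta\sqrt k)$. Lemma 2.1(c), with weights $g_j$ and $g_j-h_j/n$ on the indices of type $-$, shows that

$$W=t^{-1}I-t^{-1}W(K_--tI)\approx-(K_--tI)\approx-\sum\nolimits_-\frac{h_j}n(z_jz_j^T-I).$$

By (2.6), $WZ_+L_+\approx Z_+H_+Z_+^T/n$. Thus $K^{-1}\approx-B$, where $B$ has weights $h_j/n$ for all $j$. By Lemma 2.1(b) and (c), the traceless part of $B$ has Frobenius norm $(1+O(\eta))\sqrt k$. Since $Q-I$ is the traceless part of $Q$, the assertion follows.

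*The moment bound.* For every $Z$ of full rank, (2.5) gives

$$\|L_+\|\le\|K_-\|\,\|(Z_+^TZ_+)^{-1}\|\,\|Z_+\|\,\|W\|,\qquad\|L_-\|\le\|G_-Z_-^T\|\,\|W\|.$$

Bound operator norms by traces or Frobenius norms. In $L_{32}$, the quantities $\|K_-\|$ and $\|Z_+\|$ are $O(n)$, and $\|G_-Z_-^T\|$ is $O(1)$. The diagonal entries of $(Z_+^TZ_+)^{-1}$ are reciprocals of chi-squared variables with at least $n/2$ degrees of freedom, so its norm is $O(1)$ in $L_{32}$.

Finally, the weights $g_j/t$ of type $-$ sum to 1 and are at most $1/(2n)$. They are therefore a mixture of uniform distributions on sets of $2n$ indices. The trace of the inverse is convex, so the $L_{32}$ norm of $\operatorname{tr}W$ is at most $2n^2/t$ times that of $1/\chi^2_{n+1}$. This is $O(n)$. Hölder's inequality completes the proof. ∎

*Proof of Theorem 1.3.* Outside the exceptional event of Lemma 2.2,

$$E\{M_{np}-1\mid Z\}=\sigma_p^2+\|\theta-LZ\theta\|^2+(1+\sigma_p^2)\|L\|_F^2=(1+O(\eta))D.$$

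The moment bound gives $E(M_{np}-1)^2\le Cn^{14}(1+\|f\|^2)^2$, while $D\ge1/n$ by (1.3). By Cauchy–Schwarz, the exceptional event contributes less than $\eta D$ for large $n$. This proves (a).

For (b), first condition on $Z$ and apply (2.2) to $\delta$, with $x=\eta^2n$. Outside a negligible event,

$$\|L\delta\|=O(\eta\sigma_p),\qquad\|(Q-I)\delta\|=O(\eta\sqrt n\,\sigma_p),$$

$$\|QZ\theta+\delta\|^2=(1+O(\eta))\big(\|QZ\theta\|^2+n\sigma_p^2\big).$$

Hence

$$\theta-L\phi=b+O(\eta\sqrt D),\qquad\|Q\phi\|^2/n=\sigma_p^2+\|b\|^2+O(\eta D). \tag{2.8}$$

Now condition on $Z$ and $\delta$, and expand:

$$M_{np}-1=\sigma_p^2+\|L\phi-\theta\|^2+2(L\phi-\theta)^TL\epsilon+\epsilon^TL^TL\epsilon, \tag{2.9}$$

$$R_{np}-\|\epsilon\|^2/n=n^{-1}\big[\|Q\phi\|^2+2\phi^TQ^2\epsilon+\epsilon^T(Q^2-I)\epsilon\big]. \tag{2.10}$$

Since $\operatorname{tr}Q=n$, we have $\operatorname{tr}(Q^2-I)=\|Q-I\|_F^2$. By (2.8) and Lemma 2.2, both expressions have conditional mean $(1+O(\eta))D$. In the notation of (2.2), both have $\|w\|^2+\|A\|_F^2=O(D/n)$ and $\|A\|=O(1/n)$. That inequality gives (b). ∎

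The lower bound will need a finer estimate in one direction. Put

$$J=\|H(I-H)f\|^2+n^{-1}\operatorname{tr}H^4=\sum_jh_j^2\big(b_j^2+h_j^2/n\big).$$

**Corollary 2.1.** Under the conditions of Theorem 1.3, outside an event of probability at most $e^{-x}+n^{-3}$,

$$M_{np}-1\ge D-J/\eta^2-C\eta(D+x/n).$$

*Proof.* By (2.1), $M_{np}-1\ge\sigma_p^2+\|L_-Y-\theta_-\|^2$. Expand the right side as in (2.9). Its conditional mean is

$$\sigma_p^2+\|b_-\|^2+k_-/n+O(\eta D)\ge D-J/\eta^2-C\eta D.$$

This time $\|w\|^2+\|A\|_F^2=O(\eta^2D/n)$ and $\|A\|=O(\eta^2/n)$. Apply (2.2). ∎

*Proof of Theorem 1.4.* The $h_j$ that are at most $\kappa/2$ contribute at most $\kappa n/2$ to $k$. So $h_m>\kappa/2$ for $m=\lceil\kappa n/2\rceil$, and $m\le n/4$ when $n$ is large. In this proof, $+$ marks the first $m$ indices and $-$ marks the rest, so $K=K_++K_-$.

For $j>m$, we have $h_j\ge ng_j/(1+ng_m)$. Since $\sum h_j=n$ and $ng_m>\kappa/2$,

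$$\sum\nolimits_-g_j\le1+ng_m\le(3/\kappa)\,ng_m.$$

Rescaling $G$ changes neither $L$ nor $Q$. So take $ng_m=1$ and $t=\sum_-g_j\le3/\kappa$.

Let $\Pi$ be the projection on the column space $\mathcal V$ of $Z_+$. By Lemma 2.1, outside a negligible event,

$$K_+\ge\Pi/16,\qquad\|Z_+\|^2\le4n,\qquad\|K_-\|\le C_\kappa, \tag{2.11}$$

where $C_\kappa$ depends only on $\kappa$.

On $\mathcal V$, the quadratic form $K_+$ is at least $\gamma K$, where $\gamma=1/(1+16C_\kappa)$. Thus the $m$ nonzero eigenvalues of $K^{-1}K_+$ are at least $\gamma$. They are also the eigenvalues of $L_+Z_+$. It follows that

$$\det(L_+L_+^T)\ge\det(L_+\Pi L_+^T)=\frac{\det(L_+Z_+)^2}{\det(Z_+^TZ_+)}\ge\Big(\frac{\gamma^2}{4n}\Big)^m.$$

Given $Z$ and $\delta$, the vector $L_+Y$ is Gaussian with covariance $L_+L_+^T$. A ball of radius $\sqrt a$ in $\mathbb R^m$ has volume at most $(2\pi ea/m)^{m/2}$. So the conditional probability that $\|L_+Y-\theta_+\|^2<a$ is at most $(8ea/(\kappa\gamma^2))^{m/2}$. For small $a$ this is negligible, which proves the assertion about $M_{np}$.

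Next we show that $\|Q-I\|_F^2\ge\eta^3n$ for a small $\eta$ depending on $\kappa$. Condition on $\mathcal V$, and apply Lemma 2.1(b) in dimensions $m$ and $n-m$. Outside a negligible event,

$$\operatorname{tr}\Pi K_-\ge(1-\eta)mt,\qquad\operatorname{tr}(I-\Pi)K_-\le(1+\eta)(n-m)t.$$

Suppose $\|Q-I\|_F^2<\eta^3n$. Then all but at most $\eta n$ eigenvalues of $K$ lie in some interval $[\nu,(1+3\eta)\nu]$.

The compressions of $K$ and $K_-$ to $\mathcal V^\perp$ agree. By interlacing,

$$(n-m-\eta n)\nu\le(1+\eta)(n-m)t,$$

so $\nu\le(1+4\eta)t$. On the other hand, $K_-+\Pi/16\le K$. The compression of $K_-+\Pi/16$ to $\mathcal V$ therefore has at most $\eta n$ eigenvalues above $(1+3\eta)\nu$, and none above $C_\kappa+1$. Dividing its trace by $m$ gives

$$(1-\eta)t+\tfrac1{16}\le(1+3\eta)(1+4\eta)t+2\eta(C_\kappa+1)/\kappa.$$

This is false for small $\eta$.

Consequently the conditional mean $\mu$ of (2.10) is at least $\eta^3$. If $\|Q\|\le2$, that expression has $\|w\|^2+\|A\|_F^2=O(\mu/n)$ and $\|A\|=O(1/n)$. By (2.2) with $x=\sqrt n$, it exceeds $\mu/2$ outside a negligible event. ∎

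For the next two proofs, abbreviate

$$u_p=U_{np}-1,\qquad m_p=M_{np}-1,\qquad\Delta_p=\hat U_{np}-\|\epsilon\|^2/n,\qquad\ell=(\log n)/n.$$

**Lemma 2.3.** Fix a model and $\eta>0$, and suppose $c<\infty$. With probability tending to 1:

(a) $|\Delta_p-u_p|+|m_p-u_p|\le\eta u_p$ for all $p\le n/2$.

(b) $m_p\ge1/4$ and $u_p\ge1$ for all $n/2<p\le n$.

(c) $\Delta_p\ge\ell/2$ for all eligible $p$ with $n<p\le P_n$.

*Proof.* Three results of Breiman and Freedman (1983, Theorems 1.1, 1.3, and 1.4) are needed. First, $U_{np}=(1+\sigma_p^2)(1+p/(n-1-p))$ for $p\le n-2$, and $U_{np}$ is infinite for $p=n-1,n$. Second, for $p\le n$, the law of $M_{np}$ is that of $(1+\sigma_p^2)(1+\chi_p^2/\chi^2_{n-p+1})$, with independent chi-squared variables. Third, uniformly in $p\le n/2$,

$$R_{np}=\|\epsilon\|^2/n+\sigma_p^2+o_P(1)(\sigma_p^2+p/n).$$

The first and third results give (a) for $\Delta_p$. For $m_p$, the second result and (2.2) show that a fixed relative error has probability exponentially small in $p$, for large $n$. This handles all $p\ge p_0$, with $p_0$ large. For each smaller $p$, we have $m_p-u_p\to0$ in probability and $u_p\ge\sigma_p^2>0$. Claim (b) follows from the same formulas.

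For (c), condition on the regressors, and let $q_i\in(0,2]$ be the eigenvalues of $Q$. Put $y_i=(q_i-1)/2$, so that $\sum y_i=0$. A Gaussian integral, which is largest when $\phi=0$, gives

$$E\exp\Big\{-\frac{\|Q(\phi+\epsilon)\|^2-\|\epsilon\|^2}8\Big\}\le\prod_i(1+y_i+y_i^2)^{-1/2}\le\prod_ie^{-y_i/2}=1.$$

So outside an event of probability $P_n/n^2\to0$, every eligible $p$ has $R_{np}\ge\|\epsilon\|^2/n-16\ell$. Multiply by $1+17\ell$, and use $\|\epsilon\|^2/n\to1$. ∎

*Proof of Theorem 1.1.* Fix $c'>c$ and a small $\eta$. For large $n$, we have $P_n\le c'n^2/\log n\le n^2$. Write $u^*=u_{p^*}$. Taking $p=\lfloor\sqrt n\rfloor$ shows that $u^*\to0$.

Call $p\in(n,P_n]$ *regular* if $k\le\eta^4n$. Apply Theorem 1.3 with $x=3\log n$, together with (1.3). With probability tending to 1, every regular $p$ is eligible and satisfies

$$|\Delta_p-u_p|+|m_p-u_p|\le C\big(\eta u_p+\sqrt{\ell u_p}+\ell\big),\qquad\ell\le2c'u_p. \tag{2.12}$$

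For the other $p\in(n,P_n]$, Theorem 1.4 gives $u_p\ge a/2$. With probability tending to 1, they all have $m_p\ge a$, and the eligible ones have $\Delta_p\ge a$. Work on these events and that of Lemma 2.3.

For large $n$, the index $p^*$ is regular or at most $n/2$. In either case,

$$\Delta_{\hat p}\le\Delta_{p^*}\le\big[1+C(\eta+\sqrt{c'}+c')\big]u^*. \tag{2.13}$$

The right side tends to 0, so $\hat p$ too is regular or at most $n/2$. If $\hat p\le n/2$, then $m_{\hat p}\le(1+C\eta)\Delta_{\hat p}$.

Suppose $\hat p$ is regular. By (2.12), $u_{\hat p}\le2\Delta_{\hat p}+C\ell$, and hence

$$m_{\hat p}\le\Delta_{\hat p}+C\big(\eta\Delta_{\hat p}+\sqrt{\ell\Delta_{\hat p}}+\ell\big). \tag{2.14}$$

Moreover, $\ell\le Cc'u^*$. If $p^*$ is regular, this is part of (2.12). If $p^*\le n/2$, Lemma 2.3(c) and (a) give

$$\ell\le2c'u_{\hat p}\le Cc'\Delta_{\hat p}\le Cc'\Delta_{p^*}\le Cc'u^*.$$

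Substitute this and (2.13) into (2.14). In all cases,

$$m_{\hat p}\le\big[1+C_0(\eta+\sqrt{c'}+c')\big]u^*.$$

Let $\eta\downarrow0$ and $c'\downarrow c$ to get the first assertion.

If $c=0$, the same estimates show that $\min_pm_p\ge(1-o_P(1))u^*$. Since $m_{\tilde p}\le m_{\hat p}$, both limits follow. ∎

*Proof of Theorem 1.2.* Choose $0<c'<c$ and $0<\tau<1/3$ so that the assumed bound on $r$ still holds with $z'=2\tau c'$ in place of $z$. The regressors will come in independent blocks, each designed for one sample size. Each block contributes one term to $f$.

*Step 1: One block.* Suppose $X_1,\dots,X_d$ have been constructed, and $\nu>0$ is given. Put

$$T=\Big\lfloor\frac{c'n^2}{\log n}\Big\rfloor,\qquad N=\Big\lfloor\frac{n^{1/3}}{\log n}\Big\rfloor,\qquad k_0=\frac{\log n}{c'},\qquad\gamma=\sqrt{2\tau\log n}.$$

Let $n\to\infty$ through values for which $P_n\ge T+n$. Take $\rho=\sqrt{k_0+\gamma^2}$ for Claim (a), and $\rho=\gamma$ for Claim (b). Set

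$$y=N^{-1/4},\qquad\alpha=\rho/(\nu y).$$

Let $\xi_1,\dots,\xi_T,v,e_0,\dots,e_N$ be new independent $N(0,1)$ variables, and write $p_l=d+T+1+l$. Define

$$\begin{aligned}X_{d+j}&=T^{-1/2}\xi_j,&&1\le j\le T,\\X_{p_0}&=n^{-1/4}v,\\X_{p_l}&=n^{-1/2}\big[\alpha v+y(e_l-e_{l-1})\big],&&1\le l\le N.\end{aligned}$$

Fill out the block to index $P_n$, first with $\omega e_0$, and then with $\omega$ times further new independent $N(0,1)$ variables. The small number $\omega>0$ is chosen in Step 3. All these regressors are linearly independent.

The contribution of the block to $f$ is

$$f_*=\nu v+n^{-1/2}(\gamma e_i-\rho e_0),$$

where the hidden index $i$ is drawn uniformly from $\{1,\dots,N\}$. In terms of the regressors,

$$f_*=\Big(\nu-\frac{i\alpha\gamma}{y\sqrt n}\Big)v+\frac\gamma y\sum_{l=1}^iX_{p_l}+\frac{\gamma-\rho}{\sqrt n}\,e_0.$$

Here $N\alpha\gamma/(y\sqrt n)\to0$. So for large $n$, every partial sum of this expansion has norm at most $2\nu$.

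Step 5 will arrange that $\|f\|\le1$, and that the later blocks together contribute a term of norm at most $1/n$. From now on, error terms may depend on $c',\tau,\nu$, and the earlier regressors. They are uniform in $l$, in the hidden indices, in the later blocks, and in the procedure used.

*Step 2: The value of $D$.* Take $p=p_l$, with $0\le l\le N$. The operator $\Gamma$ leaves invariant the span of the earlier regressors, the span of the $\xi_j$, and the span $\mathcal E$ of $v,e_0,\dots,e_N$.

The $\xi_j$ contribute $T/(1+T\lambda)$ to $\operatorname{tr}H=n$. The other variables contribute at most $d+N+1$. Hence $n\lambda\to1$. The $\xi_j$ therefore contribute $(1+o(1))n^2/T$ to $\operatorname{tr}H^2$, and $o(1)$ to $\operatorname{tr}H^4$.

The compression of $\Gamma$ to the span of $e_0,\dots,e_N$ has norm at most $4y^2/n$. By interlacing, all but one of the eigenvalues of $H$ on $\mathcal E$ are $O(y^2)$. Since $Ny^4=1$, and the earlier regressors contribute at most $d$,

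$$k=(1+o(1))k_0,\qquad\operatorname{tr}H^4=O(1). \tag{2.15}$$

Also $H^2\le H\le\Gamma/\lambda$, so

$$\|He_j\|=O(y)=o(1),\qquad0\le j\le N. \tag{2.16}$$

The differences $e_l-e_{l-1}$ telescope, giving

$$n\Gamma v=(\sqrt n+l\alpha^2)\,v+(\rho/\nu)(e_l-e_0).$$

Now $N\alpha^2=N^{3/2}\rho^2/\nu^2=o(\sqrt n)$. It follows that

$$\sqrt n\,f_*=\frac{\nu\sqrt n}{\sqrt n+l\alpha^2}\;n\Gamma v+\gamma e_i-\rho e_l+o(\sqrt{\log n}).$$

Because $(I-H)\Gamma=\lambda H$, the operator $I-H$ sends the first term on the right to a vector of norm $O(1)$. It sends the contributions of the other blocks to a vector of norm $O(1/n)$. For the earlier blocks, this holds because $\Gamma$ is fixed and invertible on their span, while $\lambda=O(1/n)$. Thus, by (2.16),

$$\sqrt n\,(I-H)f=\gamma e_i-\rho e_l+o(\sqrt{\log n}).$$

With (2.15) and (2.16), this gives $nJ=o(\log n)$, and

$$nD=\begin{cases}k_0+(\rho-\gamma)^2+o(\log n),&l=i,\\k_0+\rho^2+\gamma^2+o(\log n),&l\ne i.\end{cases} \tag{2.17}$$

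*Step 3: The prediction errors.* By (2.15), Theorem 1.3 applies at each $p_l$ with any fixed small $\eta$. Use it at $p_i$, with $x=\sqrt{\log n}$. With probability tending to 1,

$$n\max\{U_{np^*}-1,\ M_{n\tilde p}-1\}\le k_0+(\rho-\gamma)^2+o(\log n). \tag{2.18}$$

For the other $p_l$, use Corollary 2.1 with $x=\log n$. There are $N=o(n)$ of them. So with probability tending to 1, simultaneously for all $p=p_l$ with $l\ne i$,

$$n(M_{np}-1)\ge k_0+\rho^2+\gamma^2-o(\log n). \tag{2.19}$$

For $p<p_0$, the fitted function is orthogonal to $v$. Then $M_{np}-1\ge\nu^2$, and (2.19) holds again.

It remains to consider $p_N<p\le P_n$. For fixed $n$, let $\omega\to0$. The linear map from $Y$ to the fitted function converges almost surely to the corresponding map for $p_N$, because the Gram matrix for $p_N$ is invertible. Also $E\|Y\|^2\le2n$. So $\omega$ can be chosen, independently of $f$, to put all these fitted functions within $1/n$ of the one for $p_N$, with probability at least $1-1/n$.

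The event $i=N$ has probability $1/N$. Hence, with probability tending to 1, (2.19) holds for every $p\le P_n$ other than $p_i$.

*Step 4: The hidden index cannot be found.* Condition on the observed values of all regressors, whose law does not depend on $i$. Condition also on the hidden indices of the other blocks. Then $Y$ is a known vector plus $\epsilon$ plus $\gamma n^{-1/2}$ times the vector of observations on $e_i$. With probability tending to 1, the last term has squared length $\gamma_i^2=(1+o(1))\gamma^2$, simultaneously for all $i$.

Let $\mathsf P_i$ be the conditional law of $Y$, and $\mathsf P_0$ the law with the last term deleted. Under $\mathsf P_i$, the logarithm of $\Lambda_i=d\mathsf P_i/d\mathsf P_0$ is $N(\gamma_i^2/2,\gamma_i^2)$. Fix $\tau'$ with $\tau<\tau'<1/3$. Then $\mathsf P_i\{\Lambda_i>n^{\tau'}\}\to0$ uniformly in $i$.

Let $\mathcal S$ be any set of at most $q$ indices chosen from the data, with $q$ fixed. Then

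$$\frac1N\sum_i\mathsf P_i\{i\in\mathcal S\}\le\frac{n^{\tau'}}N\sum_i\mathsf P_0\{i\in\mathcal S\}+o(1)\le\frac{qn^{\tau'}}N+o(1)\to0. \tag{2.20}$$

For Claim (a), take $q=1$. Every rule has $\hat p\ne p_i$ with probability tending to 1. By (2.18) and (2.19), its ratio is then at least

$$\frac{k_0+\rho^2+\gamma^2}{k_0+(\rho-\gamma)^2}-o(1)=\frac\rho{\rho-\gamma}-o(1)=1+z'+\sqrt{z'+z'^2}-o(1)>r.$$

For Claim (b), let $\hat f$ be any fitted function of the new regressors. Its excess error is $\|\hat f-f\|^2$, so it may be assumed square integrable. Put

$$g=\sqrt n\,(\hat f-f)+\gamma e_i.$$

Under the conditioning above, $g$ can be computed without knowing $i$. Fix a small $\eta>0$. If $\|g-\gamma e_i\|^2<(1-\eta)\gamma^2$, then $\langle g,e_i\rangle^2>\eta\|g\|^2$. By Bessel's inequality, fewer than $1/\eta$ indices have this property. So (2.20) shows that $n\|\hat f-f\|^2\ge(1-\eta)\gamma^2$ with probability tending to 1. By (2.18) with $\rho=\gamma$, the ratio is at least $(1-\eta)z'-o(1)>r$.

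*Step 5: A single model.* Construct the blocks for $s=1,2,\dots$, with independent hidden indices. Start from $n_0=1$, and use $\nu_s=2^{-s-1}/n_{s-1}$ in block $s$. Choose $n_s>n_{s-1}$ so large that the bound on partial sums in Step 1 holds, and that every procedure has ratio above $r$ with probability at least $1-2^{-s}$. The uniformity of the estimates permits this choice.

Block $s$ contributes a term of norm at most $2^{-s}/n_{s-1}$, so the two conditions imposed on $f$ in Step 1 are met. The bound on partial sums makes the series (1.1) converge. Every $\sigma_p$ is positive, because some later block makes a nonzero contribution orthogonal to $X_1,\dots,X_p$.

The covariance structure does not involve the hidden indices, and those indices define a distribution for $\beta$. For any procedure, the sum over $s$ of

$$P_\beta\{\text{the ratio at sample size }n_s\text{ is at most }r\}$$

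has expectation at most 1 under that distribution. Its terms therefore tend to 0 for almost every $\beta$. By (2.18), the argument covers either denominator. ∎

*Verification of the Example.* Use the scheme of Step 5 with simpler blocks. Let $n\to\infty$ with $P_n/n\to\infty$, and put $T=\min(P_n,n^2)-d-1$. The block consists of $T^{-1/2}\xi_1,\dots,T^{-1/2}\xi_T$ followed by $v$, and it contributes $\nu v$ to $f$.

For $p\le n$, we have $M_{np}-1\ge\nu^2$. For $p=d+T+1$, we have $\lambda=O(1/n)$, $\|(I-H)f\|=O(1/n)$, and $k\le n^2/T+d+1=o(n)$. By Theorem 1.3(a), $U_{np}-1\to0$. Choose $n_s$ to make it less than $\nu_s^2/s$. Every rule confined to $p\le n$ then has ratio at least $s$ at sample size $n_s$. ∎

## REFERENCES

BARTLETT, P.L., LONG, P.M., LUGOSI, G., and TSIGLER, A. (2020), "Benign Overfitting in Linear Regression," *Proceedings of the National Academy of Sciences*, 117, 30063–30070.

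BELKIN, M., HSU, D., and XU, J. (2020), "Two Models of Double Descent for Weak Features," *SIAM Journal on Mathematics of Data Science*, 2, 1167–1180.

BOUCHERON, S., LUGOSI, G., and MASSART, P. (2013), *Concentration Inequalities*, Oxford University Press.

BREIMAN, L., and FREEDMAN, D. (1983), "How Many Variables Should Be Entered in a Regression Equation?" *Journal of the American Statistical Association*, 78, 131–136.

CHEN, L., MIN, Y., BELKIN, M., and KARBASI, A. (2021), "Multiple Descent: Design Your Own Generalization Curve," *Advances in Neural Information Processing Systems*, 34.

CHENG, C., and MONTANARI, A. (2024), "Dimension Free Ridge Regression," *Annals of Statistics*, 52, 2879–2912.

CRAVEN, P., and WAHBA, G. (1979), "Smoothing Noisy Data With Spline Functions," *Numerische Mathematik*, 31, 377–403.

DAVIDSON, K.R., and SZAREK, S.J. (2001), "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. 1, North-Holland, 317–366.

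HAN, Q., and XU, X. (2023), "The Distribution of Ridgeless Least Squares Interpolators," arXiv:2307.02044.

HASTIE, T., MONTANARI, A., ROSSET, S., and TIBSHIRANI, R.J. (2022), "Surprises in High-Dimensional Ridgeless Least Squares Interpolation," *Annals of Statistics*, 50, 949–986.

JANSON, S. (1997), *Gaussian Hilbert Spaces*, Cambridge University Press.

JUDITSKY, A., RIGOLLET, P., and TSYBAKOV, A.B. (2008), "Learning by Mirror Averaging," *Annals of Statistics*, 36, 2183–2206.

KNEIP, A. (1994), "Ordered Linear Smoothers," *Annals of Statistics*, 22, 835–866.

LEEB, H. (2008), "Evaluation and Selection of Models for Out-of-Sample Prediction When the Sample Size Is Small Relative to the Complexity of the Data-Generating Process," *Bernoulli*, 14, 661–690.

MISIAKIEWICZ, T., and SAEED, B. (2024), "A Non-Asymptotic Theory of Kernel Ridge Regression: Deterministic Equivalents, Test Error, and GCV Estimator," arXiv:2403.08938.

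MUTHUKUMAR, V., VODRAHALLI, K., SUBRAMANIAN, V., and SAHAI, A. (2020), "Harmless Interpolation of Noisy Data in Regression," *IEEE Journal on Selected Areas in Information Theory*, 1, 67–83.

PATIL, P., WEI, Y., RINALDO, A., and TIBSHIRANI, R.J. (2021), "Uniform Consistency of Cross-Validation Estimators for High-Dimensional Ridge Regression," *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics*.

TSIGLER, A., and BARTLETT, P.L. (2023), "Benign Overfitting in Ridge Regression," *Journal of Machine Learning Research*, 24(123), 1–76.

TSYBAKOV, A.B. (2003), "Optimal Rates of Aggregation," in *Learning Theory and Kernel Machines*, Springer, 303–313.

XU, J., and HSU, D. (2019), "On the Number of Variables to Use in Principal Component Regression," *Advances in Neural Information Processing Systems*, 32.
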